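# The orientation model and the standard formulation for vertex coloring are exponentially incomparable for branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the *orientation model* for vertex coloring with the *standard formulation* by the size of the smallest branch-and-cut tree proving that an $n$-vertex graph is not $q$-colorable. Trees may branch on arbitrary splits, use split cuts, and use any inequality valid for a subgraph of treewidth at most $n^\varepsilon$, where $\varepsilon>0$ is a small absolute constant. For each fixed $q\ge 6$ we construct graphs on which the orientation model, with its clique and reinforced orientation inequalities, needs a constant number of leaves. On these graphs the standard formulation needs size $2^{n^\varepsilon}$, even if every color class is confined to the stable set polytope. For each fixed $q\ge 9$ we construct graphs on which the standard formulation with clique inequalities needs at most $q$ leaves, while the orientation model needs size $2^{n^\varepsilon}$. If polynomial size is accepted on the easy side, four and three colors suffice, respectively. With eight colors, combining the two sets of variables can be exponentially better than both formulations at once.

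KEYWORDS: vertex coloring, orientation model, branch-and-cut, lower bounds.

## 1. Introduction

A $q$-coloring of a graph $G=(V,E)$ gives each vertex a color from $C=\{0,\dots,q-1\}$ so that adjacent vertices receive different colors. Its best known integer programming models include the *standard formulation* [16], the *orientation model* [4], the *representatives formulation* [5] and the *independent sets formulation* [15].

In the standard formulation, a binary variable $s_{vc}$ tells whether $v$ has color $c$. The linear relaxation $L_{\rm st}(G)$ is
$$\sum_{c\in C}s_{vc}=1\quad(v\in V),\qquad s_{vc}+s_{wc}\le 1\quad(vw\in E,\ c\in C),\qquad s\ge 0.\tag{1}$$
Its *clique inequalities* are $\sum_{v\in K}s_{vc}\le1$, for each clique $K$ and color $c$. We write $L^*_{\rm st}(G)$ for the set of $s\in L_{\rm st}(G)$ such that $(s_{vc})_{v\in V}$ lies in the stable set polytope of $G$ for every $c$. This is the relaxation obtained by column generation over color classes.

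In the orientation model, an integer variable $x_v$ is the color of $v$. For adjacent $v$ and $w$, a binary variable $y_{vw}=1-y_{wv}$ tells whether $x_v<x_w$. The linear relaxation $L_{\rm or}(G)$ is
$$x_v-x_w\ge 1-q\,y_{vw},\qquad 0\le y_{vw}\le 1,\qquad 0\le x_v\le q-1,\tag{2}$$
over all vertices and all ordered pairs of adjacent vertices. For a clique $K\subseteq N(v)$, the *clique inequalities* of this model [14] are
$$\operatorname{lo}(v,K):=x_v-\sum_{w\in K}y_{wv}\ge0,\qquad \operatorname{up}(v,K):=q-1-x_v-\sum_{w\in K}y_{vw}\ge 0.\tag{3}$$

Delle Donne and Marenco [9] gave several further families of valid inequalities, and a *path lifting* procedure that generates more. We need their *reinforced orientation inequalities* (ROI). Let $uv\in E$. Let $K^u\subseteq N(u)\setminus N[v]$, $K^v\subseteq N(v)\setminus N[u]$ and $K^{uv}\subseteq N(u)\cap N(v)$ be such that $K^u\cup K^{uv}$ and $K^v\cup K^{uv}$ are cliques. After rearranging terms, the ROI reads
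$$\operatorname{lo}(u,K^u\cup K^{uv})+\operatorname{up}(v,K^v\cup K^{uv})\ \ge\ \bigl(q-|K^u\cup K^v\cup K^{uv}|\bigr)\,y_{vu}.\tag{4}$$

The authors of [9] propose their inequalities for cutting plane algorithms, while observing that other formulations are preferable for classical coloring. This raises two questions. Is the orientation model inherently weaker than the standard formulation? Can such cuts always make it competitive? We show that the answer to both is no.

Section 2 defines *$t$-branch-and-cut trees*. They prove that a relaxation has no integer point by branching on arbitrary splits, adding split cuts, and adding inequalities valid for subgraphs of treewidth at most $t$. Throughout, $q$ is fixed, $n=|V|$, and $\varepsilon>0$ is an absolute constant chosen in Section 3. We call a relaxation *hard* if all its $n^\varepsilon$-branch-and-cut trees have size at least $2^{n^\varepsilon}$.

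**Theorem 1.1.** *For every fixed $q\ge6$ there are infinitely many graphs $G$ that are not $q$-colorable, each with a $q$-clique $K$, such that:*

*i. The relaxation $L_{\rm or}(G)$ with inequalities (3) and (4) becomes empty when $K$ is properly precolored in any way. Without precoloring, it has a tree with $q!$ leaves.*

*ii. Both $L_{\rm st}(G)$ and $L^*_{\rm st}(G)$ are hard, with or without a proper precoloring of $K$.*

**Theorem 1.2.** *For every fixed $q\ge9$ there are infinitely many graphs $G$ that are not $q$-colorable, each with a vertex $\omega$, such that:*

*i. The relaxation $L_{\rm st}(G)$ with its clique inequalities becomes empty when $\omega$ is precolored in any way. Without precoloring, it has a tree with $q$ leaves.*

*ii. $L_{\rm or}(G)$ is hard, with or without the precoloring $x_\omega=8$.*

Both proofs hide the same counting argument in a graph. The argument is linear in products $ab$, where the bits $a$ and $b$ come from two separate parts of the instance. It is hard for any formulation whose variables are sums of one term from each part. The two formulations expose products in different places:

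- An edge whose ends have colors $2a$ and $3-2b$ has an orientation variable equal to $ab$, but each of its assignment variables depends on one bit only.
- A vertex of color $a+b$ has an assignment variable equal to $ab$, but its variable $x$ is a sum.

Formulations have been compared through their split closures [8], and branching has been compared with cutting on a fixed formulation [2]. We know of no earlier superpolynomial separation of these two formulations, in either direction, for trees with arbitrary splits.

Our lower bounds rest on the interpolation method, developed for cutting planes by Pudlák [17], for split cuts by Dash [7], and for general branching by Gläser and Pfetsch [11]. We combine it with the lifting theorem of Garg, Göös, Kamath and Sokolov [10]. The idea of lifting a linear counting contradiction, so that it stays easy for linear algebra and becomes hard for cutting planes, is due to Göös, Kamath, Robere and Sokolov [12]. Section 3 adapts this idea to colorings. Sections 4 and 5 construct the graphs of Theorems 1.1 and 1.2. Section 6 treats fewer colors and the *combined formulation*, which consists of (1), (2) and the equations $x_v=\sum_c c\,s_{vc}$.

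## 2. Branch-and-cut trees

All variables of the three formulations are integer. Constants hidden in asymptotic notation may depend on $q$.

**Definition 2.1.** *A* split *is a disjunction $\ell z\le\gamma-1\ \vee\ \ell z\ge\gamma$ with $\ell$ and $\gamma$ integral. A* branch-and-bound tree *for a rational polytope $P$ is a rooted binary tree with a split at each inner node. The* relaxation *of a node is $P$ intersected with the sides chosen on the path to that node, and the relaxation of each leaf must be empty. The* size *of the tree is its number of leaves.*

**Definition 2.2.** *Let $P$ be contained in the linear relaxation of one of the three formulations for $G$, and let $t\ge1$. A* $t$-branch-and-cut tree *for $P$ may also add rational inequalities of the following kinds, one at a time, at any node.*

- Split cuts: *inequalities valid on both sides of some split of the current relaxation.*
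- $t$-local cuts: *take a graph $H$ of treewidth at most $t$ with at most $2^t$ vertices, and a homomorphism $H\to G$. Write the same formulation for $H$, and give each variable the bounds that its image has in the current relaxation. Any inequality valid for the integer points of this system becomes a cut when each variable is replaced by its image.*

*The* size *of the tree is the number of leaves plus the number of cuts.*

For $t=n^\varepsilon$ and large $n$, every subgraph of treewidth at most $t$ may serve as $H$.

**Remark 2.1.** These trees accommodate the inequalities of [9]. Clique inequalities and ROI have bounded support when the clique number is bounded, as it is in all our graphs. The path, spiral and alternating spiral path inequalities are images of the same inequalities on a tree, so they are $t$-local whenever that tree has at most $2^t$ vertices. Finally, suppose that the input inequalities of a path lifting hold for the current relaxation. The proof of [9, Theorem 3.1] then shows that the output is a split cut, for the split that asks whether some edge of the path is oriented backwards.

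**Proposition 2.1.** *Let $\Psi$ be an affine map with integer coefficients and $\Psi(R)\subseteq P$. A branch-and-bound tree for $P$ yields one of the same size for $R$.*

*Proof.* Compose each split with $\Psi$. Each new leaf relaxation is mapped into the old one, which is empty. □

The next result removes the cuts. For split cuts it is well known [3, 11].

**Proposition 2.2.** *A $t$-branch-and-cut tree of size $S$ can be turned into a branch-and-bound tree of size $2^{O(t^2)}S$ for the same polytope.*

*Proof.* The *interaction graph* of a linear system joins two variables when they appear in a common constraint.

**Claim.** *Let $\Sigma$ be a system that confines its $d\ge1$ variables to $[0,q-1]$ and whose interaction graph has treewidth less than $k$. Put $M=q^k$. If $\ell,\gamma$ are integral and $\ell z\ge\gamma$ holds at all integer points of $\Sigma$, then $\Sigma\cup\{\ell z\le\gamma-1\}$ has a branch-and-bound tree of size at most $dM^{1+\log_2d}$.*

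We use induction on $d$. By the separator property of treewidth, there is a nonempty set $Z$ of at most $k$ variables whose removal leaves components of sizes $d_i\le d/2$. Fix the variables of $Z$ by branching, which produces at most $M$ nodes. A node that violates a constraint supported on $Z$ is a leaf.

At any other node, $\Sigma$ decomposes into independent systems $\Sigma_i$, and $\ell z=\gamma_0+\sum_i\ell_iz^i$. Let $\gamma_i$ be the minimum of $\ell_iz^i$ over the integer points of $\Sigma_i$, or a sufficiently large integer if there are none. Then $\gamma_0+\sum_i\gamma_i\ge\gamma$. Branch successively on $\ell_iz^i\le\gamma_i-1\vee\ell_iz^i\ge\gamma_i$, and close each left side by induction. The last node contradicts $\ell z\le\gamma-1$. The number of leaves is at most
$$M\bigl(1+(d-1)M^{\log_2d}\bigr)\le dM^{1+\log_2d},$$
which proves the claim.

Now consider a cut $\ell z\ge\gamma$. Scale $\ell$ to be integral, in the variables of $H$ if the cut is local, and round $\gamma$ up. Replace the cut by the corresponding split. The original tree continues on the side $\ell z\ge\gamma$, where relaxations can only have shrunk. For a split cut, the other side is closed with two leaves by the split that produced it. For a local cut, the system for $H$ has $2^{O(t)}$ variables and an interaction graph of treewidth $O(t)$. The claim and Proposition 2.1 then close the other side with $2^{O(t^2)}$ leaves. □

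## 3. A procedure for generating hard instances

In this section we build two 3-colorable graphs $A$ and $B$, together with a set of forbidden pairs of vertices. All later constructions are assembled from them.

### 3.1. The graphs $A$ and $B$

Let $N\ge2$ and remove two opposite corners from the $2N\times2N$ chessboard. A *domino* is a pair of adjacent squares. Let $r$ be the number of dominoes, and let $D(i)$ be the set of dominoes containing the square $i$, so that $2\le|D(i)|\le4$. The formula $F_N$ has a variable $z_e$ for each domino. For each square $i$ it has the clause $\bigvee_{e\in D(i)}z_e$ and the clauses $\neg z_e\vee\neg z_{e'}$ for distinct $e,e'\in D(i)$. It is unsatisfiable, since the numbers of black and white squares differ.

Let $m=r^{c_0}$, where $c_0$ is the constant of Theorem 3.3 below, and write $[m]=\{1,\dots,m\}$. We use two inputs. The input $\pi$ selects an index $\pi_e\in[m]$ for each domino. The input $\tau$ is a table of values $\tau_{e,j}\in\{0,1\}$, for $j\in[m]$. Together they define the assignment $z_e(\pi,\tau)=\tau_{e,\pi_e}$.

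For $J\in[m]^{D(i)}$ and $\sigma\subseteq D(i)$, define the following 0/1 functions, which we call the *bits* of $\pi$ and of $\tau$:
$$u_0=1,\qquad a_{e,j}=\mathbf 1[\pi_e=j],\qquad a_{i,J}=\mathbf 1[\pi_e=J_e\text{ for all }e\in D(i)],$$
$$v_0=1,\qquad b_{e,j}=\tau_{e,j},\qquad b_{i,J,\sigma}=\mathbf 1\bigl[\{e\in D(i):\tau_{e,J_e}=1\}=\sigma\bigr].$$
For $e\in D(i)$ they satisfy
$$\sum_Ja_{i,J}=u_0,\qquad\sum_{J:\,J_e=j}a_{i,J}=a_{e,j},\tag{5}$$
$$\sum_\sigma b_{i,J,\sigma}=v_0,\qquad\sum_{\sigma\ni e}b_{i,J,\sigma}=b_{e,J_e}.\tag{6}$$
The partial sums in these identities are also 0/1 functions, and we add them as new bits. Each identity is then the sum of a chain of *short identities* of the form $a+a'=a''$.

**Definition 3.1.** *To* link *two vertices is to form a triangle from them and one new vertex, which is called* null. *The graph $A$ has two linked vertices $a$ and $\bar a$ for each bit $a$ of $\pi$. For each short identity $a+a'=a''$, it has a new triangle $f,f',f''$, whose vertices are linked to $\bar a$, $\bar a'$ and $a''$, respectively. The vertex $\bar u_0$ is also called null. The graph $B$ is built in the same way from the bits of $\tau$.*

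*A pair $(u,v)\in V(A)\times V(B)$ is a* conflict *if $u$ or $v$ is null, or if $(u,v)=(a_{i,J},b_{i,J,\sigma})$ with $|\sigma|\ne1$.*

Every vertex of $A$ and of $B$ lies in a triangle, and both graphs have size polynomial in $N$. Fix an absolute constant $c_1$ with $|V(A)|\,|V(B)|=O(N^{c_1})$, and put $\varepsilon=1/(3c_1)$.

Each $\pi$ determines a coloring $\alpha:V(A)\to\{0,1,2\}$, in which the vertices of color 2 are called *marked*:

- Mark $a$ if this bit equals 1, and mark $\bar a$ otherwise. The other vertex of the pair gets color 0.
- Mark $f,f',f''$ according to the values $a,a',1-a''$, exactly one of which is 1. The other two vertices get colors 0 and 1.
- Each linked pair now has exactly one marked vertex. Give the third vertex of its triangle the remaining color.

The coloring is proper, $u_0$ is always marked, and null vertices never are. In the same way $\tau$ determines a coloring $\beta$ of $B$. We write $\hat\alpha(u)=\mathbf 1[\alpha(u)=2]$ and $\hat\beta(v)=\mathbf 1[\beta(v)=2]$. The pair $(\pi,\tau)$ *avoids* the conflict $(u,v)$ if $\hat\alpha(u)\hat\beta(v)=0$.

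### 3.2. The product equations

For $p:V(A)\times V(B)\to\mathbb R$, a set in place of an argument denotes summation over that set. Consider the equations
$$p(\Delta_1,v)=p(\Delta_2,v)\qquad\text{for all triangles }\Delta_1,\Delta_2\text{ of }A\text{ and all }v\in V(B),\tag{7}$$
$$p(u,\Delta'_1)=p(u,\Delta'_2)\qquad\text{for all triangles }\Delta'_1,\Delta'_2\text{ of }B\text{ and all }u\in V(A),\tag{8}$$
$$p(\Delta,\Delta')=1\qquad\text{for all triangles }\Delta\text{ of }A\text{ and }\Delta'\text{ of }B,\tag{9}$$
$$p(u,v)=0\qquad\text{for all conflicts }(u,v).\tag{10}$$
They linearize the products $\hat\alpha(u)\hat\beta(v)$, in the manner of Sherali and Adams [18].

**Proposition 3.1.** *The system (7)–(10) has no real solution.*

*Proof.* Suppose $p$ is a solution. For fixed $v$, the function $\rho=p(\cdot,v)$ vanishes on null vertices and has the same sum $\lambda$ on every triangle. Hence it sums to $\lambda$ on each linked pair. For a short identity this gives
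$$\rho(f)=\rho(a),\qquad\rho(f')=\rho(a'),\qquad\rho(f'')=\lambda-\rho(a''),$$
so $\rho(a)+\rho(a')=\rho(a'')$. Thus $p$ satisfies (5) in its first argument. Likewise it satisfies (6) in its second argument. Each of $u_0$ and $v_0$ lies in a triangle with two null vertices, so (9) and (10) give $p(u_0,v_0)=1$.

By (6) and (10), for every square $i$ and every $J$,
$$\sum_{e\in D(i)}p(a_{i,J},b_{e,J_e})=\sum_\sigma|\sigma|\,p(a_{i,J},b_{i,J,\sigma})=\sum_\sigma p(a_{i,J},b_{i,J,\sigma})=p(a_{i,J},v_0).$$
Put $\lambda_e=\sum_jp(a_{e,j},b_{e,j})$. Summing over $J$ and using (5), we obtain $\sum_{e\in D(i)}\lambda_e=1$ for every square $i$. Therefore $\sum_e\lambda_e$ equals both the number of black squares and the number of white squares, a contradiction. □

### 3.3. Lower bounds from additive maps

We use three published results.

**Theorem 3.2** ([1, 6]). *Every resolution refutation of $F_N$ has $2^{\Omega(N)}$ clauses.*

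A *protocol* for a formula $F$ (called a triangle-dag in [10]) is a rooted acyclic digraph of outdegree at most two. Each node carries a set of the form $\{(\pi,\tau):\phi(\pi)>\psi(\tau)\}$, with real-valued $\phi$ and $\psi$. The set of the root contains all pairs, and the set of an inner node is covered by the sets of its successors. Each sink names a clause of $F$ that $z(\pi,\tau)$ falsifies for all pairs in its set.

**Theorem 3.3** ([10]). *There is an integer constant $c_0$ with the following property. Let $F$ be an unsatisfiable CNF formula on $r$ variables, and suppose that every resolution refutation of $F$ contains a clause with at least $W$ literals. For $m=r^{c_0}$, every protocol for $F$ has $r^{\Omega(W)}$ nodes.*

A *monotone real circuit* is a circuit whose gates compute nondecreasing functions $\mathbb R^2\to\mathbb R$.

**Theorem 3.4** ([11, Theorem 4]). *Consider a system with integer data and $d$ binary variables $(\xi,\eta,\zeta)$ that consists of two blocks of inequalities, written in $\le$ form. The first involves only $\xi$ and $\zeta$, with nonpositive coefficients on $\zeta$. The second involves only $\eta$ and $\zeta$, with nonnegative coefficients on $\zeta$. If the linear relaxation has a branch-and-bound tree of size $S$, then a monotone real circuit of size $(dS)^{O(\log d)}$ separates the binary $\zeta$ for which the first block has a binary solution from those for which the second block has one.*

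Here *separates* means that the circuit equals 1 on one of the two sets and 0 on the other.

**Definition 3.2.** *A map $\Phi$ is* additive *if $\Phi(\pi,\tau)=\Phi_A(\pi)+\Phi_B(\tau)$, where $\Phi_A$ and $\Phi_B$ are integer vectors with entries in $[-q,q]$. A probability distribution on the pairs $(\pi,\tau)$ is* admissible *if $\mathbb E\,\hat\alpha(u)+\mathbb E\,\hat\beta(v)\le1$ for every conflict $(u,v)$.*

**Theorem 3.5.** *For each $N$, let $G$ be a graph with $O(N^{c_1})$ vertices, let $P$ be a rational polytope contained in $L_{\rm st}(G)$ or $L_{\rm or}(G)$, and let $\Phi$ be an additive map into the space of $P$. Assume one of the following:*

*a. $\mathbb E\,\Phi\in P$ for every admissible distribution.*

*b. For each constraint in some description of $P$, there is a conflict such that $\Phi(\pi,\tau)$ satisfies the constraint whenever $(\pi,\tau)$ avoids that conflict.*

*Then $P$ is hard for all large $N$.*

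*Proof.* **Claim 1: b implies a.** Take an admissible distribution, a constraint, and its conflict $(u,v)$. The probabilities that $u$ is marked and that $v$ is marked add up to at most 1. Hence there is a distribution with the same marginals on $\pi$ and on $\tau$ under which these two events are disjoint. The constraint then holds with probability 1, so it holds for the mean of $\Phi$. By additivity, this mean depends only on the marginals.

From now on assume a, and suppose that $P$ has a branch-and-bound tree of size $S$.

**Claim 2: $F_N$ has a protocol with $(NS)^{O(\log N)}$ nodes.** Let the binary vector $\xi(\pi)$ list the values $\xi_u=\hat\alpha(u)$ and the binary digits of the entries of $\Phi_A(\pi)$, each shifted by $q$. Define $\eta(\tau)$ likewise. Introduce a variable $\zeta_{uv}\in[0,1]$ for each conflict, and let $R$ be the polytope
$$\xi\in\operatorname{conv}\{\xi(\pi)\},\qquad \xi_u-\zeta_{uv}\le0,\qquad\qquad \eta\in\operatorname{conv}\{\eta(\tau)\},\qquad\eta_v+\zeta_{uv}\le1.$$
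It has $N^{O(1)}$ variables and the form required by Theorem 3.4.

There is an integer affine map $\Psi$ that sends $(\xi(\pi),\eta(\tau),\zeta)$ to $\Phi(\pi,\tau)$. For any point of $R$, the vector $(\xi,\eta)$ is the mean of $(\xi(\pi),\eta(\tau))$ under an admissible distribution. Hence $\Psi(R)\subseteq P$, and Proposition 2.1 gives a tree of size $S$ for $R$.

Take the circuit provided by Theorem 3.4. The first block has a binary solution for $\zeta=\mathbf 1$ and the second for $\zeta=\mathbf 0$. By monotonicity, the circuit takes the value 1 on the first set and 0 on the second. In particular it equals 1 at $\zeta^\pi$ and 0 at $\zeta^\tau$, where $\zeta^\pi_{uv}=\hat\alpha(u)$ and $\zeta^\tau_{uv}=1-\hat\beta(v)$.

As in [13], reverse the wires and attach to each gate $h$ the set $\{(\pi,\tau):h(\zeta^\pi)>h(\zeta^\tau)\}$. The set of the output gate contains all pairs, and monotonicity gives the covering condition. The set of the input $\zeta_{uv}$ consists of the pairs that mark both $u$ and $v$. It is empty if $u$ or $v$ is null. Otherwise $(u,v)=(a_{i,J},b_{i,J,\sigma})$, and on this set the true variables of $z(\pi,\tau)$ in $D(i)$ are exactly those of $\sigma$. Since $|\sigma|\ne1$, one fixed clause is falsified throughout the set. This proves the claim.

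**Claim 3: $S\ge2^{\Omega(N/\log N)}$.** There are at most $(2r+1)^W$ clauses with at most $W$ literals. By Theorem 3.2, the minimum width $W$ of a refutation of $F_N$ therefore satisfies $r^W\ge2^{\Omega(N)}$. Theorem 3.3 and Claim 2 give $(NS)^{O(\log N)}\ge2^{\Omega(N)}$, and the claim follows.

Finally, let $t=n^\varepsilon=O(N^{1/3})$. By Proposition 2.2, every $t$-branch-and-cut tree for $P$ has size at least $2^{\Omega(N/\log N)-O(N^{2/3})}$. This exceeds $2^{n^\varepsilon}$ for large $N$. □

To separate two formulations, it now suffices to find a graph for which one of them implies (7)–(10) and the other admits an additive map as in Theorem 3.5. All graphs below have $O(|V(A)|\,|V(B)|)$ vertices.

## 4. Graphs that favor the orientation model

Let $q\ge6$. We join $A$ completely to $B$, and force $A$ to use the colors $\{0,1,3\}$ and $B$ to use $\{2,4,5\}$. A vertex of $B$ then has a smaller color than a vertex of $A$ exactly when their colors are 2 and 3.

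**Definition 4.1.** *Let $K$ be a $q$-clique with an ordering $k_0,\dots,k_{q-1}$, and let $U=\{k_6,\dots,k_{q-1}\}$. The* block *of this ordering is built as follows.*

1. *Let $A^+$ be the disjoint union of $A$ and the triangle $k_0k_1k_3$, and let $B^+$ be the disjoint union of $B$ and the triangle $k_2k_4k_5$. Add all edges between $A^+$ and $B^+$.*
2. *For each conflict $(u,v)$, add five new vertices $g,u',u'',v',v''$ and form the cliques*
$$Q_1=\{u,u',u'',g,k_4,k_5\},\qquad Q_2=\{v,v',v'',g,k_0,k_1\}.$$
3. *Join each vertex of $U$ to all other vertices of the block.*

*The graph $G$ is the union of the $q!$ blocks, one for each ordering, taken disjoint outside $K$.*

**Proposition 4.1.** *No point of $L_{\rm or}(G)$ that satisfies (3) and (4) assigns $q$ distinct colors to $K$.*

*Proof.* Suppose $(x,y)$ is such a point, and work in the block for which $x_{k_c}=c$ for all $c$. If $Q$ is a $q$-clique and $w\in Q$, the two expressions in (3) for $Q\setminus\{w\}$ add up to zero. Hence
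$$\operatorname{lo}(w,Q\setminus\{w\})=\operatorname{up}(w,Q\setminus\{w\})=0.\tag{11}$$
Define $p(u,v)=y_{vu}$ for $u\in V(A^+)$ and $v\in V(B^+)$.

**Claim 1: $y_{k_ck_d}=1$ whenever $c<d$.** By (11), $c=\sum_{d\ne c}y_{k_dk_c}$. By induction on $c$, the terms with $d<c$ already contribute $c$. The others therefore vanish.

**Claim 2: $p$ satisfies (7)–(9).** Let $v$ lie in a triangle $\Delta'$ of $B^+$. For any triangle $\Delta$ of $A^+$, the set $\Delta\cup\Delta'\cup U$ is a $q$-clique, so (11) gives
$$x_v=3-p(\Delta,v)+\sum_{w\in(\Delta'\setminus\{v\})\cup U}y_{wv}.$$
Thus $p(\Delta,v)$ does not depend on $\Delta$. The same argument at a vertex $u$ of $A^+$ shows that $p(u,\Delta')$ does not depend on $\Delta'$. Consequently
$$p(\Delta,\Delta')=p(\{k_0,k_1,k_3\},\{k_2,k_4,k_5\}),$$
which equals 1 by Claim 1.

**Claim 3: $p$ satisfies (10).** Let $(u,v)$ be a conflict. For $c\in\{4,5\}$, equation (11) for $Q_1\cup U$ gives $q-1-c=\sum_wy_{k_cw}$, summed over the other vertices of this clique. The vertices $k_{c+1},\dots,k_{q-1}$ already contribute $q-1-c$. Hence $y_{k_4u}=y_{k_5u}=0$. Similarly, (11) for $Q_2\cup U$ at $k_0$ and $k_1$ gives $y_{vk_0}=y_{vk_1}=0$.

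Apply the ROI (4) with $K^u=\{u',u''\}$, $K^v=\{v',v''\}$ and $K^{uv}=\{g\}\cup U$. These sets contain $q-1$ vertices in total, so the right-hand side is $y_{vu}$. By (11), the left-hand side equals
$$(y_{k_4u}+y_{k_5u})+(y_{vk_0}+y_{vk_1})=0.$$
Therefore $p(u,v)=0$.

Claims 2 and 3 contradict Proposition 3.1. □

**Proposition 4.2.** *For every proper precoloring of $K$ there is an additive map $\Phi$ such that, for every admissible distribution, $\mathbb E\,\Phi$ lies in $L^*_{\rm st}(G)$ and agrees with the precoloring.*

*Proof.* We define $\Phi$ block by block, using the same $(\pi,\tau)$ in all blocks. Within a block, rename the colors so that $k_c$ has color $c$. Color $A$ by $\alpha$, with $0,1,2$ replaced by $0,1,3$. Color $B$ by $\beta$, with $0,1,2$ replaced by $4,5,2$. For a conflict $(u,v)$, put $a=\hat\alpha(u)$ and $b=\hat\beta(v)$, and proceed as follows.

- The vertices $(g,u',u'')$ get colors $(2,0,1)$ if $a=1$, and $(3,2,1-\alpha(u))$ if $a=0$.
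- The vertex $v'$ gets color 5 if $v$ has color 4, and color 4 otherwise.
- Set $s_{v'',3}=a$, $s_{v'',5}=b$ and $s_{v'',2}=1-a-b$. The other variables of $v''$ are zero.

Every vertex other than those of type $v''$ has a color depending on $\pi$ alone or on $\tau$ alone. So the resulting vector $s=\Phi(\pi,\tau)$ is additive. It satisfies $\sum_cs_{wc}=1$ for every vertex $w$, although $s_{v'',2}$ may equal $-1$.

Fix an admissible distribution and a color $c$. We construct a random stable set of the block that contains each vertex $w$ with probability $\mathbb E\,s_{wc}$. Note that every edge of the block lies in $A^+\cup B^+$, lies in some $Q_1$ or $Q_2$, or has an end in $U$.

For $c\ge6$, take $\{k_c\}$. For $c\in\{0,1,3,4,5\}$, the vector $(s_{wc})_w$ is binary for every $(\pi,\tau)$. Its support misses $U$, contains exactly one vertex of each $Q_1$ and each $Q_2$, and meets $A^+\cup B^+$ in a color class of one of the two graphs. It is therefore stable.

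For $c=2$, draw $\tau$ and take $k_2$ together with the marked vertices of $B$. For each conflict $(u,v)$, draw a bit $\tilde a$ of mean $\mathbb E\,\hat\alpha(u)$ that is zero whenever $b=1$. Admissibility makes this possible. Add $g$ if $\tilde a=1$, add $u'$ if $\tilde a=0$, and add $v''$ if $\tilde a=b=0$. This set has the required probabilities. It contains exactly one vertex of each $Q_1$ and each $Q_2$, so it is stable.

Now return to the original names of the colors. For a given color, the sets chosen in all blocks meet $K$ in the same single vertex, so their union is stable in $G$. Hence $\mathbb E\,\Phi\in L^*_{\rm st}(G)$. □

*Proof of Theorem 1.1.* Proposition 4.1 gives the first assertion of i and shows that $G$ is not $q$-colorable. Without precoloring, branch repeatedly on $y_{kk'}$ for two vertices of $K$ whose order does not follow from earlier decisions by transitivity. The leaves correspond to the $q!$ linear orders of $K$. At each leaf, consecutive vertices have been compared directly, so (2) fixes distinct colors on $K$ and Proposition 4.1 applies. Part ii follows from Proposition 4.2 and Theorem 3.5. □

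**Remark 4.1.** For trees using branching and split cuts, the lower bound extends to the representatives formulation [5] with at most $q$ representatives. Precolor $K$, let the vertex of $K$ with color $c$ represent each vertex $v$ outside its neighborhood with value $s_{vc}$, and set all other variables to zero. This integer linear map sends the precolored $L_{\rm st}(G)$ into the relaxation of that formulation, so Proposition 2.1 applies.

## 5. Graphs that favor the standard formulation

Let $q\ge9$. We now use the strong product of $A$ and $B$, and give the vertex $(u,v)$ the color $3\alpha(u)+\beta(v)$. The indicator of color 8 is then the product of the two marks, while the orientation of each edge depends on only one input.

**Definition 5.1.** *The graph $G$ is built as follows.*

1. *Take the vertices $V(A)\times V(B)$. Distinct vertices $(u,v)$ and $(u',v')$ are adjacent if $u,u'$ are equal or adjacent and $v,v'$ are equal or adjacent.*
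2. *Add a vertex $\omega$ adjacent to every conflict $(u,v)$.*
3. *For each $v\in V(B)$, add a vertex $h_v$ adjacent to all of $V(A)\times\{v\}$. Add a new 7-clique $Z_v$ and join its vertices to $h_v$, $(u_0,v)$ and $\omega$.*
4. *For each $u\in V(A)$, add a vertex $h_u$ adjacent to all of $\{u\}\times V(B)$. Add a new 7-clique $Z_u$ and join its vertices to $h_u$, $(u,v_0)$ and $\omega$.*
5. *Add a set $U$ of $q-9$ vertices, each adjacent to all other vertices.*

**Proposition 5.1.** *No point of $L_{\rm st}(G)$ that satisfies the clique inequalities has $s_{\omega c}=1$ for some color $c$.*

*Proof.* Suppose $s$ is such a point, and put $p(u,v)=s_{(u,v),c}$. Every neighbor $w$ of $\omega$ has $s_{wc}=0$. This gives (10), and it also applies to $U$ and to the cliques $Z_u$ and $Z_v$.

The $q$ clique inequalities of a $q$-clique add up to an equality, so each of them is tight. For the clique $(\Delta\times\Delta')\cup U$ this gives (9). For the clique $\{h_v,(u_0,v)\}\cup Z_v\cup U$ it gives $s_{h_v,c}=1-p(u_0,v)$. The clique inequality of $\{h_v\}\cup(\Delta\times\{v\})$ now reads
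$$p(\Delta,v)\le p(u_0,v).\tag{12}$$
Sum (12) over the vertices $v$ of a triangle $\Delta'$ of $B$. Since $\{u_0\}\times\Delta'$ is a clique, we get
$$1=p(\Delta,\Delta')\le p(u_0,\Delta')\le1.$$
Every $v$ lies in a triangle, so (12) always holds with equality. This proves (7), and (8) follows symmetrically. We have contradicted Proposition 3.1. □

**Proposition 5.2.** *There is an additive map, with $x_\omega=8$, that satisfies condition b of Theorem 3.5 for $L_{\rm or}(G)$.*

*Proof.* Set $x_{(u,v)}=3\alpha(u)+\beta(v)$ and $x_\omega=8$, and give $U$ the colors $9,\dots,q-1$. Give $h_v$ color 0 if $v$ is marked and color 8 otherwise. The vertex $(u_0,v)$ has color $6+\beta(v)$, so exactly one of $h_v$ and $(u_0,v)$ has color 8. Give $Z_v$ the seven colors of $\{0,\dots,8\}$ that these two vertices do not use, in a fixed order. Treat $h_u$ and $Z_u$ in the same way, noting that $(u,v_0)$ has color $3\alpha(u)+2$. All these colors are additive.

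Every edge other than the conflict edges at $\omega$ is properly colored, and the order of its ends depends on at most one input:

- On an edge $(u,v)(u',v')$ with $u\ne u'$, we have $\alpha(u)\ne\alpha(u')$, and $\alpha$ decides the order. If $u=u'$, then $\beta(v)\neq\beta(v')$, and $\beta$ decides it.
- On an edge from $h_v$ to $(u,v)$, the colors are $0<x_{(u,v)}$ if $v$ is marked and $8>x_{(u,v)}$ otherwise. Edges at $h_u$ behave in the same way.
- On an edge meeting $Z_v$, both colors depend only on $\tau$, and they differ by construction. The same holds for $Z_u$ and $\pi$.
- An edge meeting $U$ has a constant order.

Let $y$ record these orders. Then (2) holds on these edges for all $(\pi,\tau)$. For a conflict $(u,v)$, set $y_{(u,v),\omega}=1$. The constraints of this edge hold unless $x_{(u,v)}=8$, that is, unless both $u$ and $v$ are marked. □

*Proof of Theorem 1.2.* Proposition 5.1 shows that $G$ is not $q$-colorable and gives i, by branching on the color of $\omega$. Part ii follows from Proposition 5.2 and Theorem 3.5. □

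## 6. Fewer colors and the combined formulation

The equations (7)–(10) can also be obtained from other inequalities of bounded support. This reduces the number of colors.

**Definition 6.1.** *To* attach *$A$ to an ordered triangle $(k_0,k_1,k_2)$, add three new vertices $u^+,u^-,u^\circ$ for each $u\in V(A)$, together with the triangles $u^+u^-k_1$ and $u\,u^-u^\circ$ and the edge $u^\circ k_2$. The same operation is defined for $B$.*

Suppose that $k_c$ has color $c$ and only the colors $0,1,2$ are available. Then exactly one of $u$ and $u^-$ has color 2. Every 3-coloring of $A$ thus extends uniquely, with $u^+$ colored $2a$ and $u^-$ colored $2-2a$, where $a$ indicates that $u$ has color 2.

**Theorem 6.1.**

*i. For every fixed $q\ge4$ there are infinitely many graphs $G$ such that $L_{\rm or}(G)$ has a branch-and-bound tree of polynomial size and $L_{\rm st}(G)$ is hard.*

*ii. For every fixed $q\ge3$ there are infinitely many graphs $G$ such that $L_{\rm st}(G)$ has a branch-and-bound tree of polynomial size and $L_{\rm or}(G)$ is hard.*

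*Proof.* **Part i.** As in Section 4, $G$ has one block for each ordering $k_0,\dots,k_{q-1}$ of a $q$-clique $K$. A block is built as follows.

1. Attach $A$ to $(k_0,k_1,k_2)$, and join $A$ and its new vertices to $k_3$.
2. Attach $B$ to $(k_3,k_2,k_1)$, and join $B$ and its new vertices to $k_0$.
3. Add all edges $u^+v^+$ with $u\in V(A)$ and $v\in V(B)$.
4. For each conflict $(u,v)$, add a vertex $g$ adjacent to $u^+,v^+,k_0,k_3$.
5. Join $k_4,\dots,k_{q-1}$ to the rest of the block.

Fix the colors of $K$ by branching, and consider the block with $x_{k_c}=c$. In a proper coloring, $u^+$ has color $2a$ and $v^+$ has color $3-2b$. Here $a$ indicates that $u$ has color 2, and $b$ indicates that $v$ has color 1. Hence $p(u,v):=y_{v^+u^+}$ equals $ab$. Each triangle of $A$ has exactly one vertex with $a=1$, each triangle of $B$ has exactly one with $b=1$, and $g$ excludes $a=b=1$.

Each of the equations (7)–(10) therefore holds for all colorings of a subgraph of bounded size that extend the coloring of $K$. So polynomially many $O(1)$-local cuts make the relaxation empty, by Proposition 3.1. Proposition 2.2 gives a branch-and-bound tree of polynomial size.

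For the lower bound, fix a coloring of $K$ and rename the colors within each block so that $k_c$ has color $c$. Color $A$ by $\alpha$ and $B$ by $3-\beta$, and extend to the attached vertices. Give $g$ color 1 if $u$ is marked and color 2 otherwise. Each color depends on one input only, so the vector $s$ is additive. The only edges that can be monochromatic are the edges $gv^+$, and this happens only when both $u$ and $v$ are marked. Condition b of Theorem 3.5 holds.

**Part ii.** Take a $q$-clique $K=\{k_0,\dots,k_{q-1}\}$ and attach both $A$ and $B$ to $(k_0,k_1,k_2)$. For each $(u,v)\in V(A)\times V(B)$, add two vertices $w,w'$ and the edges
$$ww',\quad wu^-,\quad wv^-,\quad w'u^-,\quad w'v^+.$$
If $(u,v)$ is a conflict, also add the edge $wk_2$. Join $k_3,\dots,k_{q-1}$ to all other vertices.

Let $k_c$ have color $c$, and let $a$ and $b$ indicate that $u$ and $v$ have color 2. Both $w$ and $w'$ must take colors in $\{a,a+1\}$. If $a\ne b$, the edge $wv^-$ forces color 1 on $w$. If $a=b$, the edge $w'v^+$ forces color 1 on $w'$. In all cases, the unique proper choice for the five displayed edges is
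$$x_w=a+b,\qquad x_{w'}=1+a-b.\tag{13}$$
Thus $p(u,v):=s_{w,2}$ equals $ab$. After branching on the colors of $K$ and renaming them, the upper bound follows as in part i.

For the lower bound, color $A$ by $\alpha$ and $B$ by $\beta$, extend to the attached vertices, and use the additive formulas (13). The order on $ww'$ depends only on $b$. The order on each of the other four displayed edges is decided by its end $u^-$, $v^-$ or $v^+$, whose color is 0 or 2. On conflict edges set $y_{wk_2}=1$. The order on each remaining edge depends on at most one input. A constraint of (2) can fail only on a conflict edge, and only when $a=b=1$. Condition b of Theorem 3.5 holds again. □

**Corollary 6.2.** *For $q=8$ there are infinitely many graphs $G$ such that both $L_{\rm st}(G)$ and $L_{\rm or}(G)$ are hard, while the combined formulation has a branch-and-bound tree of polynomial size.*

*Proof.* For the same $N$, let $G_1$ be the graph of part i for four colors and $G_2$ the graph of part ii for three colors. Let $G$ be their complete join.

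Start from the colors defined by any $(\pi,\tau)$. Giving all vertices $g$ one new color yields a 5-coloring of $G_1$, and giving $k_2$ a new color yields a 4-coloring of $G_2$. For $L_{\rm st}(G)$, fix a coloring of $G_2$ with colors $4,\dots,7$ and use the map of part i on $G_1$. For $L_{\rm or}(G)$, fix a coloring of $G_1$ with colors $3,\dots,7$ and use the map of part ii on $G_2$. The joining edges are always properly colored and have constant order, so Theorem 3.5 applies in both cases.

In the combined formulation, branch for each color $c$ on whether $\sum_{v\in V(G_1)}s_{vc}$ is at most 0 or at least 1. In the second case, $s_{wc}\le0$ is a split cut for every $w\in V(G_2)$. At each of the $2^8$ resulting nodes, either $G_1$ is confined to at most four colors or $G_2$ is confined to at most three. Fix the colors of the clique $K$ of that graph by branching, and apply the corresponding argument of Theorem 6.1. That argument uses only the relative order of the available colors. □

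## 7. Final remarks

Neither the orientation model nor the standard formulation is uniformly the better basis for branch-and-cut. On one family of graphs, the clique inequalities and the ROI prove with a constant number of leaves what the standard formulation cannot prove below size $2^{n^\varepsilon}$. On another family, path lifting and all inequalities supported on subgraphs of small treewidth still leave the orientation model exponentially behind. Coloring is the same problem as scheduling unit jobs with pairwise conflicts, so the results also separate the big-$M$ and time-indexed models of that problem.

The graphs are built for this purpose and $\varepsilon$ is small, so the theorems make no prediction for benchmark instances. The lower bounds allow the precolorings stated in the theorems, but do not address other symmetry-breaking rules. For column generation, they cover branching and cutting in the variables $s_{vc}$. They do not cover branching on whether two vertices share a color, as in [15].

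For $q=2$, both formulations refute an odd cycle with a tree of linear size, so the range in Theorem 6.1(ii) is best possible. We do not know whether Theorem 6.1(i) also holds for $q=3$.
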